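\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\Yc}{Y^{(c)}_{r,\kappa}}
\newcommand{\Yd}{Y^{(d)}_{r,\kappa}}

\title{\bf A Short Proof of the Discretisation Theorem for Functionals of Long-Range Dependent Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
Alodat and Olenko (2019) stated that a weighted integral of a Hermite polynomial of a long-range dependent Gaussian field over a growing window is equivalent in mean square to the corresponding lattice sum. This paper proves their theorem in about a page, in all dimensions at once, by dominated convergence. The covariance is regularly varying, the window is Jordan-measurable, and the rescaled weights converge uniformly to a bounded function on a set containing the window and the rescaled nodes. The original statement omits a regularity condition on the weight and is false without one. Continuity almost everywhere is shown to be enough, and a necessary and sufficient condition is found. Under the original spectral assumption the accompanying non-central limit theorems also follow, with one of their hypotheses removed.

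\medskip
\noindent{\bf Keywords} Discretisation; Long-range dependence; Regular variation; Riesz energy; Non-central limit theorems

\section{Introduction}\label{sec1}

Many statistics of a random field are integrals over an observation window, but they are computed from values on a grid. If the grid is fixed and the window grows, it is not obvious that the resulting error is small in comparison with the fluctuations of the statistic. This paper considers the question for the functionals
\[
\int_{\Delta(r)}g(x)H_\kappa(\xi(x))\,dx
\qquad\text{and}\qquad
\sum_{k\in Q_r}g(k)H_\kappa(\xi(k)),\qquad r\to\infty.
\]
Here $\xi$ is a Gaussian field on $\R^n$ whose covariance varies regularly with index $-\alpha$, $0<\alpha<n/\kappa$, $H_\kappa$ is a Hermite polynomial, $g$ is a weight, and $Q_r\subset\Z^n$ approximates the dilated window $\Delta(r)$.

Non-central limit theorems for such functionals go back to \citet{DM} and \citet{Ta}. Integrals of random fields were studied by \citet{IL} and \citet{LO}, and their asymptotic covariances under weak assumptions by \citet{Mai}. The sum and the integral were compared in mean square by \citet[Lemma~1]{LT} for processes with the covariance $(1+t^2)^{-\alpha/2}$, and by \citet{AO18} for weighted functionals over rectangles.

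The closest work is \citet{AO19}, referred to below as AO. Its main result, Theorems 4.1 and 4.2, makes the comparison for windows bounded by piecewise smooth graphs. We know of no other proof in this generality. The argument in AO covers the boundary by rectangles and treats the jumps of the boundary separately. It then splits the interior error into an integral--integral, an integral--sum and a sum--sum term, and subdivides these again to find their asymptotics. It is written for $n=2$, and higher dimensions are obtained by analogy.

The proof below avoids these separate estimates. We write the sum as an integral in which the point $ru$ is replaced by its integer part. One bound on the rescaled covariance holds whether or not its arguments are rounded, so all terms of the mean-square error have the same limit kernel. The boundary of the window needs no estimate, because it is a null set. The only result on regular variation that we use is the classical uniform convergence theorem.

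The ingredients are known. Expanding the square, and absorbing a slowly varying function into a slightly larger power, are taken from \citet{AO18,AO19}. Writing lattice sums as integrals of step functions is a standard device for long-memory processes, see, for example, \citet{GKS}. The saving comes from rounding inside the covariance before any estimate is made.

One qualification is necessary. Read literally, the theorem in AO is false. Its proof takes for granted that the limit weight is bounded, that the rescaled window and nodes lie in the set where the weights converge, and that Riemann sums of the limit weight converge to its integrals. None of these follows from the printed hypotheses, and the conclusion can fail without any one of them. We state the first two as assumptions. We then prove that the third is necessary and sufficient, so no weight in this class for which the conclusion holds is left out. The third property holds for every weight that is continuous almost everywhere.

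Sections~\ref{sec2} and~\ref{sec3} fix the notation and the assumptions. The results are stated in Section~\ref{sec4} and proved in Section~\ref{sec5}. Section~\ref{sec6} contains the counterexamples, and Section~\ref{sec7} mentions some further questions.

\section{Definitions and Notations}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm in $\R^n$, $n\ge1$, $\chi_A$ for the indicator of a set $A$, and $\one:=(1,\dots,1)$. The integer part $\fl{x}$ of a vector is taken coordinatewise. For $\Delta\subset\R^n$ let $\Delta(r):=\{ru:u\in\Delta\}$. The Fourier transform is $\widehat h(\lambda):=\int e^{i\langle\lambda,u\rangle}h(u)\,du$. Limits are taken as $r\to\infty$, and bounds are meant for all sufficiently large $r$.

Let $\xi(x)$, $x\in\R^n$, be a real, measurable, mean-square continuous, homogeneous isotropic Gaussian field with mean zero, variance one and covariance $\E\,\xi(x)\xi(y)=B(\|x-y\|)$. Fix an integer $\kappa\ge1$. The Hermite polynomial $H_\kappa(t):=(-1)^\kappa e^{t^2/2}\frac{d^\kappa}{dt^\kappa}e^{-t^2/2}$ satisfies
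\begin{equation}\label{herm}
\E\,H_\kappa(\xi(x))H_\kappa(\xi(y))=\kappa!\,B^\kappa(\|x-y\|),
\end{equation}
see (2.1.8) in \citet{IL}.

\begin{definition}
A measurable function $F:(0,\infty)\to(0,\infty)$ is regularly varying with index $\rho$ if $F(sr)/F(r)\to s^\rho$ for each $s>0$. When $\rho=0$ it is called slowly varying.
\end{definition}

\section{Assumptions and Auxiliary Results}\label{sec3}

The first three assumptions concern the field, the window with its nodes, and the weight.

\begin{assumption}\label{A1}
For $t>0$ one has $B(t)=t^{-\alpha}L_0(t)$, where $L_0$ is slowly varying and $\beta:=\alpha\kappa\in(0,n)$.
\end{assumption}

Throughout, $L$ is a slowly varying function with $L(r)/L_0(r)\to1$.

\begin{assumption}\label{A2}
The set $\Delta\subset\R^n$ is compact and its boundary has measure zero. The sets $Q_r\subset\Z^n$ satisfy
\begin{equation}\label{nodes}
\chi_{Q_r}(\fl{ru})\to\chi_\Delta(u)\quad\text{for almost all }u\in\R^n.
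\end{equation}
A bounded set $U$ contains $\Delta$ and, for large $r$, the sets $r^{-1}Q_r$.
\end{assumption}

\begin{assumption}\label{A3}
The function $g:\R^n\to\R$ is measurable, $g(r\one)\ne0$, and the functions $g_r(u):=g(ru)/g(r\one)$ converge uniformly on $U$ to a bounded function $g^*$.
\end{assumption}

\begin{remark}\label{rem-nodes}
The choice $Q_r=\Delta(r)\cap\Z^n$ satisfies \eqref{nodes} at every point off the boundary of $\Delta$. The nodes used in AO also satisfy \eqref{nodes}. They are built one coordinate at a time, starting from $\Delta_1=[a,b]$ with the nodes $\fl{ar},\dots,\lceil br\rceil$. At the next steps
\[
\Delta_m=\{(u',u_m):u'\in\Delta_{m-1},\ f_-(u')\le u_m\le f_+(u')\},
\]
where $f_\pm$ are bounded and piecewise smooth. Over a node $k'\in\Z^{m-1}$ one places the column of integers from $r\inf f_-$ to $r\sup f_+$, with both ends rounded. The extrema are taken over the part of $\Delta_{m-1}$ in the cell of side $1/r$ with lower corner $k'/r$.

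The rescaled nodes are clearly bounded. Suppose that \eqref{nodes} holds in dimension $m-1$. For almost all $u'\notin\Delta_{m-1}$ there is eventually no column over $\fl{ru'}$. For almost all $u'\in\Delta_{m-1}$ there is eventually a column, and $f_\pm$ are continuous at $u'$, so its ends divided by $r$ tend to $f_\pm(u')$. This gives \eqref{nodes} in dimension $m$, as the graphs of $f_\pm$ are null sets.
\end{remark}

\begin{remark}\label{rem-U}
AO assume that the origin is interior to $\Delta$ and take $U=\Delta(1+\varepsilon)$ for some $\varepsilon>0$. They assert that $g^*$ is bounded in their Remark 4.2, and use the inclusions $\Delta,\,r^{-1}Q_r\subset U$ in their proof. Boundedness is automatic when $g$ is locally bounded.

The inclusions can fail for non-convex windows, but for bounded $g^*$ this is harmless unless $g^*$ vanishes identically near the origin. Indeed, take a ball $V\subset\Delta(1+\varepsilon)$ centred at the origin and $t\in(0,1)$ with $t\one\in V$. One has
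\[
g_r(tu)=g_r(t\one)\,g_{rt}(u).
\]
If $g^*(t\one)=0$, then $g^*=0$ on $tV$. Otherwise this identity extends uniform convergence to a bounded limit from $V$ to $t^{-1}V$, and by iteration to every bounded set.
\end{remark}

The main proof relies on the following textbook result.

\begin{theorem}[{\citealp[Theorem 1.5.2]{BGT}}]\label{UCT}
Let $F:[0,\infty)\to(0,\infty)$ be bounded on bounded intervals and regularly varying with index $\rho>0$. Then $F(sr)/F(r)\to s^\rho$ uniformly in $s\in[0,M]$, for each $M<\infty$.
\end{theorem}

For a bounded measurable real function $h$ with compact support, its Riesz energy is
\[
\En(h):=\iint\frac{h(u)h(v)}{\|u-v\|^{\beta}}\,du\,dv.
\]

The rest of this section is used only for the necessity part of Theorem~\ref{main} and for Theorem~\ref{nclt}. For $0<s<n$ put
\[
f_s(\lambda):=c_1(n,s)\|\lambda\|^{s-n},\qquad
c_1(n,s):=\frac{\Gamma((n-s)/2)}{2^s\pi^{n/2}\Gamma(s/2)}.
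\]
Two classical identities for these kernels are
\begin{equation}\label{riesz}
f_s*f_{s'}=f_{s+s'}\quad(s+s'<n),\qquad
\En(h)=\int_{\R^n}|\widehat h(\lambda)|^2f_\beta(\lambda)\,d\lambda.
\end{equation}
For the first see \citet[Chapter V, \S1]{St}. The second is Theorem 3.10 of \citet{Mat} when $h\ge0$, and it extends to signed $h$ by polarisation.

Let $W$ be the complex Gaussian white noise on $\R^n$, and let $I_\kappa(\psi)$ be the $\kappa$-fold Wiener--It\^o integral of a kernel $\psi$ with respect to $W$. For symmetric $\psi\in L_2(\R^{n\kappa})$ with $\psi(-\lambda)=\overline{\psi(\lambda)}$ one has $\E I_\kappa^2(\psi)=\kappa!\|\psi\|_2^2$. If $\zeta(u)=\int e^{i\langle\lambda,u\rangle}\sqrt{\varphi(\lambda)}\,W(d\lambda)$ is a real field with variance one and $h$ is as above, then
\begin{equation}\label{ito}
\int h(u)H_\kappa(\zeta(u))\,du
=I_\kappa\Big(\widehat h(\lambda_1+\dots+\lambda_\kappa)\prod_{j=1}^\kappa\sqrt{\varphi(\lambda_j)}\Big).
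\end{equation}
This is It\^o's formula \citep{Maj} combined with the stochastic Fubini theorem \citep[Theorem 5.13.1]{PT}.

\begin{assumption}\label{A4}
The field $\xi$ has the spectral density $f_\alpha(\lambda)L(1/\|\lambda\|)$.
\end{assumption}

\section{Main Results}\label{sec4}

\subsection{Mean-square Equivalence}

Put $d_r:=r^{n-\beta/2}L^{\kappa/2}(r)g(r\one)$ and
\[
\Yc:=d_r^{-1}\int_{\Delta(r)}g(x)H_\kappa(\xi(x))\,dx,\qquad
\Yd:=d_r^{-1}\sum_{k\in Q_r}g(k)H_\kappa(\xi(k)).
\]

\begin{theorem}\label{main}
Let Assumptions {\rm\ref{A1}--\ref{A3}} hold.
\begin{enumerate}
\item[\rm(i)] If $g$ is continuous almost everywhere, or merely $g^*$ is continuous at almost every point of $\Delta$, then
\begin{equation}\label{goal}
\lim_{r\to\infty}\E\big(\Yc-\Yd\big)^2=0.
\end{equation}
\item[\rm(ii)] With no continuity assumed, \eqref{goal} holds if and only if
\begin{equation}\label{riemann}
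r^{-n}\sum_{k\in Q_r}g^*(k/r)e^{i\langle\lambda,k/r\rangle}\to\int_\Delta g^*(u)e^{i\langle\lambda,u\rangle}\,du
\quad\text{for all }\lambda\in\R^n.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
For the nodes in Remark~\ref{rem-nodes}, \eqref{goal} is the conclusion of Theorems 4.1 and 4.2 in AO. Their requirements of a spectral density, a piecewise smooth boundary and $d_r^2\to\infty$ are not needed.
\end{remark}

\subsection{Limit Distributions}

Let $w:=g^*\chi_\Delta$ and
\[
\psi(\lambda_1,\dots,\lambda_\kappa):=\widehat w(\lambda_1+\dots+\lambda_\kappa)\prod_{j=1}^\kappa\sqrt{f_\alpha(\lambda_j)}.
\]

\begin{theorem}\label{nclt}
Let Assumptions {\rm\ref{A1}--\ref{A4}} hold. Then $\psi\in L_2(\R^{n\kappa})$ and $\Yc$ converges in distribution to $I_\kappa(\psi)$. If \eqref{riemann} holds, in particular if $g$ is continuous almost everywhere, then $\Yd$ has the same limit.
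\end{theorem}

\begin{remark}
After division by $c_1^{\kappa/2}(n,\alpha)$ these are the conclusions of Theorems 4.3 and 4.4 in AO. There the $L_2$ convergence of the Wiener--It\^o kernels is a hypothesis, their Assumption 4.3. Here it is proved.
\end{remark}

\section{Proofs of Results from Section~\ref{sec4}}\label{sec5}

\begin{proof}[Proof of Theorem~\ref{main}]
Define
\[
a_r(u):=g_r(u)\chi_\Delta(u),\qquad b_r(u):=g_r(\fl{ru}/r)\chi_{Q_r}(\fl{ru}).
\]
By Assumptions~\ref{A2} and~\ref{A3} these functions are uniformly bounded and vanish outside a fixed ball $D$. Each cell $\{u:\fl{ru}=k\}$ has volume $r^{-n}$, so
\begin{equation}\label{diff}
\Yc-\Yd=\frac{r^{\beta/2}}{L^{\kappa/2}(r)}\int_D\big[a_r(u)H_\kappa(\xi(ru))-b_r(u)H_\kappa(\xi(\fl{ru}))\big]\,du.
\end{equation}

For $u,v\in D$ let $t=t_r(u,v)$ be any one of the four distances
\[
\|ru-rv\|,\quad\|\fl{ru}-rv\|,\quad\|ru-\fl{rv}\|,\quad\|\fl{ru}-\fl{rv}\|.
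\]
We claim that
\begin{equation}\label{kernel}
\frac{B^\kappa(t)}{B^\kappa(r)}\to\|u-v\|^{-\beta}\quad\text{in }L_1(D\times D).
\end{equation}
Let $s:=\|u-v\|>0$. In all four cases $|t-rs|\le\sqrt n$. Choose $\gamma\in(\beta,n)$. The function $F(z):=(z+\sqrt n)^\gamma B^\kappa(z)$ is bounded on bounded intervals and regularly varying with index $\gamma-\beta>0$, and
\[
\frac{B^\kappa(t)}{B^\kappa(r)}=\frac{F(t)}{F(r)}\left(\frac{r+\sqrt n}{t+\sqrt n}\right)^{\gamma}.
\]
The ratio $t/r$ is uniformly bounded and tends to $s$. Hence, by Theorem~\ref{UCT}, the first factor is uniformly bounded and tends to $s^{\gamma-\beta}$. The second factor tends to $s^{-\gamma}$, and it is at most $(2/s)^\gamma$ for $r\ge\sqrt n$, because $t+\sqrt n\ge rs$. As $\|u-v\|^{-\gamma}$ is integrable on $D\times D$, dominated convergence gives \eqref{kernel}.

Now square \eqref{diff} and take expectations, using \eqref{herm} and $r^{-\beta}L^\kappa(r)\sim B^\kappa(r)$. This gives four integrals over $D\times D$. Each contains one of the kernels in \eqref{kernel} multiplied by a uniformly bounded function. Replacing the kernels by their common limit, we obtain
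\begin{equation}\label{energy}
\E\big(\Yc-\Yd\big)^2=\kappa!\,\En(a_r-b_r)+o(1).
\end{equation}

(i) If $g$ is continuous almost everywhere, then so is $g^*$ on $\Delta$, being the uniform limit of $g_r$ along the integers. We have $a_r\to w$ everywhere. Since $\fl{ru}/r\to u$, the continuity of $g^*$, the uniform convergence of $g_r$ and \eqref{nodes} give $b_r\to w$ almost everywhere. Thus $\En(a_r-b_r)\to0$ by dominated convergence, which proves \eqref{goal}.

(ii) Put $h_r:=a_r-b_r$. The right-hand side of \eqref{riemann} is $\widehat a_r(\lambda)+o(1)$. The left-hand side is $\widehat b_r(\lambda)+o(1)$, since $Q_r$ has $O(r^n)$ points, $g_r\to g^*$ uniformly, and $e^{i\langle\lambda,u\rangle}$ varies by $O(1/r)$ on each cell. So \eqref{riemann} says that $\widehat h_r\to0$ pointwise.

If this holds, then $\iint h_r(u)h_r(v)P(u,v)\,du\,dv\to0$ for every trigonometric polynomial $P$. Such polynomials are dense in $L_1(D\times D)$ and the $h_r$ are uniformly bounded, so $\En(h_r)\to0$. Conversely, if $\En(h_r)\to0$, then by \eqref{riesz} $\widehat h_r\to0$ in $L_2$ on every ball. The functions $\widehat h_r$ have a common Lipschitz constant, so they tend to zero pointwise. In view of \eqref{energy}, this proves (ii).
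\end{proof}

\begin{remark}
Part (i) extends to unbounded $g^*$ whenever $|a_r|,|b_r|\le q$ and the function $q(u)q(v)\|u-v\|^{-\gamma}$ is integrable on $D\times D$ for some $\gamma\in(\beta,n)$. A multiple of this function then dominates the four integrands, whose sum still tends to zero almost everywhere.
\end{remark}

The next proof follows \citet{DM} in reducing the problem to convergence of kernels. That convergence is obtained by the classical argument of F.~Riesz and Scheff\'e.

\begin{proof}[Proof of Theorem~\ref{nclt}]
The field $u\mapsto\xi(ru)$ has the spectral density $r^{-\alpha}f_\alpha(\lambda)L(r/\|\lambda\|)$. By \eqref{ito}, $\Yc$ has the same distribution as $I_\kappa(\psi_r)$, where
\[
\psi_r(\lambda_1,\dots,\lambda_\kappa):=\widehat a_r(\lambda_1+\dots+\lambda_\kappa)\prod_{j=1}^\kappa\sqrt{f_\alpha(\lambda_j)\frac{L(r/\|\lambda_j\|)}{L(r)}}.
\]
As $a_r\to w$ uniformly and $L$ is slowly varying, $\psi_r\to\psi$ almost everywhere. The computation leading to \eqref{energy}, with $b_r$ omitted, gives
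\[
\|\psi_r\|_2^2=\frac1{\kappa!}\E\big(\Yc\big)^2=\En(a_r)+o(1)\to\En(w).
\]
By \eqref{riesz} the $\kappa$-fold convolution of $f_\alpha$ is $f_\beta$, and therefore
\[
\|\psi\|_2^2=\int_{\R^n}|\widehat w(\lambda)|^2f_\beta(\lambda)\,d\lambda=\En(w)<\infty.
\]
Fatou's lemma, applied to $2|\psi_r|^2+2|\psi|^2-|\psi_r-\psi|^2\ge0$, now yields $\|\psi_r-\psi\|_2\to0$. Hence $I_\kappa(\psi_r)\to I_\kappa(\psi)$ in mean square. The statement about $\Yd$ follows from Theorem~\ref{main}.
\end{proof}

\section{Examples}\label{sec6}

The following examples show that the three properties named in Section~\ref{sec1} cannot simply be omitted. In each of them $n=2$, the field satisfies Assumptions~\ref{A1} and~\ref{A4}, and the nodes are those of Remark~\ref{rem-nodes}. Each weight meets the printed hypotheses of AO: $g(x,x)\ne0$, $d_r^2\to\infty$, $g_r\to g^*$ uniformly on $\Delta(2)$, and $|g^*|$ has finite energy on $\Delta(2)$. In each case \eqref{goal} fails.

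\begin{example}[Riemann sums with the wrong limit]
Let $\Delta=[-1,1]^2$, and let $g$ be the indicator of the union of all lines joining the origin to other points of $\Z^2$. Then $g_r=g=g^*$. This weight vanishes almost everywhere but equals one at every node. By \eqref{energy},
\[
\E\big(\Yc-\Yd\big)^2\to\kappa!\,\En(\chi_\Delta)>0.
\]
The step of AO that fails here is the asymptotic formula for the term called $\hat I_3$ there.
\end{example}

In the next two examples all weights and covariances are non-negative. Consequently,
\begin{equation}\label{onenode}
\E\big(\Yd\big)^2\ge\kappa!\,g^2(k)/d_r^2\quad\text{for each }k\in Q_r.
\end{equation}

\begin{example}[An unbounded limit weight]
Let $\Delta=[-1,1]^2$. Put $g=e^m$ on the open ray from the origin through $(m,1)$, $m=2,3,\dots$, and $g=1$ elsewhere. Again $g_r=g=g^*$. Outside a closed null set $g=1$, so $g$ is continuous almost everywhere and $\E(\Yc)^2$ is bounded. However, \eqref{onenode} with $r=m+1$ and $k=(m,1)$ shows that $\E(\Yd)^2$ is unbounded.
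\end{example}

\begin{example}[Nodes outside the enlarged window]
Let
\[
\Delta=\{(x,y):|x|\le1/4,\ -1/8\le y\le f_+(x)\},
\]
where $f_+(x)=1/8$ for $x<1/8$ and $f_+(x)=2x$ for $x\ge1/8$. Put $g(x,y)=e^x$, except that $g(m,2m+1)=e^{5m}$ for integers $m\ge1$. The point $(m,2m+1)$ can belong to $\Delta(2r)$ only if $m<r/8$. Hence $g_r\le e^{-3r/8}$ on $\Delta(2)$, and $g^*=0$. Also $a_r\le e^{-3r/4}$ almost everywhere, so $\E(\Yc)^2\to0$. For $r=4m+4$, however, the column over $m$ reaches the height $2m+2$, so $(m,2m+1)\in Q_r$. By \eqref{onenode},
\[
\E\big(\Yd\big)^2\ge\frac{\kappa!\,e^{2m-8}}{r^{4-\beta}L^\kappa(r)}\to\infty,\qquad m\to\infty.
\]
\end{example}

\section{Conclusion and Directions for Future Research}\label{sec7}

Under Assumptions~\ref{A1}--\ref{A3} the normalised mean-square discretisation error is, up to $o(1)$, $\kappa!$ times the Riesz energy of the difference between the rescaled weight and its sampled version. The discretisation theorem and the exact condition for it both follow from this formula.

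The argument gives no rate of convergence. Rates would require quantitative information on $L_0$, on the weight and on the boundary. The argument also does not cover oscillating covariances, such as that of the Bessel field simulated in AO. For these, a bounded shift of the argument changes the covariance to leading order, and a substitute for \eqref{kernel} is needed.

\end{document}
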